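# A Sharp Condition Number for Iterative Regularization of Bilevel Split Variational Inequalities with a Semistrictly Quasiconvex Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inertial regularization method for the bilevel split variational inequality problem in real Hilbert spaces. The lower-level operator is the Lipschitz gradient of a semistrictly quasiconvex function, one of whose constrained minimizers satisfies the split constraint. The upper-level operator is $\beta$-strongly monotone and $L_2$-Lipschitz continuous. If $L_2/\beta\le\sqrt2$, then, for all vanishing nonsummable regularization weights and suitable auxiliary parameters, the method converges strongly to a lower-level solution that solves the upper-level inequality on its own feasible sublevel set. The constant $\sqrt2$ is optimal: for every larger ratio we construct a finite-dimensional problem and weights, not required to be monotone, for which the method diverges. No bound on the ratio is needed if the upper-level operator is a gradient or the vanishing step sizes are square summable.

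**Key Words and Phrases:** bilevel variational inequality, quasimonotone operator, quasiconvex function, demimetric mapping, cyclic monotonicity, strong convergence.

**2010 Mathematics Subject Classifications:** 47H05, 47J20, 47J25, 90C26

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $C\subset H_1$ be nonempty, closed and convex. The variational inequality problem for $A:C\to H_1$ asks for $z\in C$ with
$$\langle Az,x-z\rangle\ge0\quad\text{for all }x\in C.\tag{1}$$
Its solution set is written $VI(C,A)$. A point $z\in C$ is a *Minty solution* if $\langle Ax,x-z\rangle\ge0$ for all $x\in C$.

Let $B:H_1\to H_2$ be bounded and linear, let $S:H_2\to H_2$ have fixed point set $F(S)$, and let $G:H_1\to H_1$ be $\beta$-strongly monotone and $L_2$-Lipschitz continuous. The bilevel split variational inequality problem, which goes back to Anh et al. [2], is to
$$\text{find }z\in\Gamma\text{ such that }\langle Gz,p-z\rangle\ge0\quad\text{for all }p\in\Gamma,\tag{2}$$
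where $\Gamma:=\{z\in VI(C,A):Bz\in F(S)\}$.

The upper level is usually treated by adding a vanishing multiple of $G$ to a method for the lower level. Examples are Yamada's hybrid steepest descent method [19] and the iterative regularization scheme
$$x_{n+1}=P_C(x_n-\tau Ax_n-\alpha_nGx_n),\qquad\alpha_n\to0,\quad\sum\alpha_n=\infty,\tag{3}$$
where $P_C$ is the metric projection. For gradients of convex functions, schemes of type (3) were studied by Solodov [14], Xu [18] and May [12]. Extragradient versions cover monotone [1] and pseudomonotone [16] operators. In these settings every solution of (1) is a Minty solution, and convergence needs no bound on the condition number $L_2/\beta$.

Maluleka, Ugwunnadi, Aphane and Abass [11] posed (2) for quasimonotone $A$ and demimetric $S$, and tested their method on a gradient operator. Inequality (21) of their proof treats each point of $\Gamma$ as a Minty solution. For quasimonotone operators this is an additional assumption. For instance, take
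$$C=[0,1],\qquad Ax=\min\{|x|,|x-1|\},\qquad B=S=I.\tag{4}$$
Then $A$ is the derivative of a strictly increasing function, $\Gamma=\{0,1\}$, and $1$ is not a Minty solution. For $Gx=x-\frac12$, problem (2) has no solution.

Non-Minty solutions have been allowed in single-level problems. Kiwiel and Murty [8] and Goudou and Munier [6] treated gradient methods and flows for quasiconvex functions. Liu and Yang [9] proved weak convergence for quasimonotone operators with finitely many non-Minty zeros. For bilevel problems with a nonconvex lower level, the methods surveyed in [13] provide stationarity estimates. We know of no answer to the following question.

**Question:** Suppose that the quasimonotone operator $A$ is a gradient and that $\Gamma$ contains non-Minty solutions. For which $G$ does iterative regularization still converge, and what does it select?

We answer it for a one-projection method that extends (3) by inertial and split terms of the kind used in [11]. Let $A=\nabla f$ be Lipschitz continuous, let $f$ be semistrictly quasiconvex, and let some minimizer of $f$ on $C$ satisfy the split constraint. Under the parameter conditions of Assumption 1, Theorem 1 gives strong convergence whenever $L_2/\beta\le\sqrt2$. The limit $z\in\Gamma$ satisfies the upper-level inequality against all feasible $p$ with $f(p)\le f(z)$. We assume no weak continuity, no Łojasiewicz inequality and no finiteness of the set of zeros of $A$. Theorem 2 shows that $\sqrt2$ cannot be increased, even for (3) in finite dimensions with $G$ linear.

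The idea is that divergence forces a family of stationary points of $f$, one on each level of an interval, each solving the upper-level problem below its level. A cyclic monotonicity inequality of order one half excludes such a family up to the ratio $\sqrt2$. Beyond this ratio the family can exist, and the iterates can climb along it.

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. We write $a\lesssim b$ if $a\le Kb$ for a positive constant $K$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

An operator $G$ is *$\beta$-strongly monotone*, with $\beta>0$, if $\langle Gx-Gy,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$. A mapping $S$ with $F(S)\neq\emptyset$ is *$\nu$-demimetric*, with $\nu<1$, if
$$\langle x-p,x-Sx\rangle\ge\tfrac{1-\nu}{2}\|x-Sx\|^2\quad\text{for all }x\text{ and all }p\in F(S).$$
The mapping $I-S$ is *demiclosed at zero* if $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$ imply $Sy=y$.

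A function $f$ on a convex set is *quasiconvex* if its sublevel sets are convex. It is *semistrictly quasiconvex* if, in addition, $f(p)<f(x)$ implies $f<f(x)$ on the open segment between $p$ and $x$. A differentiable function on an open convex set is quasiconvex exactly when its gradient is quasimonotone.

The following facts are standard; see [7] for (i) and (ii), and [15] for (iii).

**Lemma 1.** *Let $K$ be a nonempty closed convex subset of a real Hilbert space.*

*(i) $\langle x-P_Kx,p-P_Kx\rangle\le0$ for all $x$ and all $p\in K$.*

*(ii) If $G$ is strongly monotone and Lipschitz continuous, then $VI(K,G)$ is a singleton.*

*(iii) The fixed point set of a demimetric mapping is closed and convex.*

*(iv) If $\nabla f$ is $L$-Lipschitz on $K$, then $|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2$ for $x,y\in K$.*

*(v) If $f$ is differentiable and quasiconvex and $f(p)\le f(x)$, then $\langle\nabla f(x),x-p\rangle\ge0$.*

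Define $w_k$ by
$$(1-\zeta)^{1/2}=1-\sum_{k\ge1}w_k\zeta^k,\qquad|\zeta|\le1.$$
Then $w_k>0$, $\sum w_k=1$ and $w_k\asymp k^{-3/2}$. These are the Grünwald–Letnikov weights of the derivative of order one half (see [10]). The next lemma is a fractional, nonlinear relative of Asplund's observation [4] that a rotation by an angle of at most $\pi/n$ is $n$-cyclically monotone.

**Lemma 2.** *Let $G$ be $\beta$-strongly monotone and $L_2$-Lipschitz continuous. Suppose that $L_2\le\sqrt2\,\beta$ or that $G$ is a gradient. Then every $N$-periodic sequence $(z_j)_{j\in\mathbb Z}$ satisfies*
$$\sum_{j=1}^N\sum_{k\ge1}w_k\langle Gz_j,z_j-z_{j-k}\rangle\ge0.$$

*Proof.* If $G=\nabla g$, then $g$ is convex, so $\langle Gz_j,z_j-z_{j-k}\rangle\ge g(z_j)-g(z_{j-k})$. Summing over a period gives the claim.

Now let $L_2\le\sqrt2\,\beta$, and put $\gamma=\beta/L_2^2$ and $R=I-\gamma G$. Then
$$\|Rx-Ry\|^2\le(1-\beta^2/L_2^2)\|x-y\|^2\le\tfrac12\|x-y\|^2.$$
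For $N$-periodic sequences define
$$\mathcal E(u,v)=\sum_{j=1}^N\sum_{k\ge1}w_k\langle u_j,v_j-v_{j-k}\rangle.$$
By periodicity, $\mathcal E(u,u)=\frac12\sum_{j,k}w_k\|u_j-u_{j-k}\|^2$. Hence $\mathcal E(Rz,Rz)\le\frac12\mathcal E(z,z)$.

In the complexified space, the unitary discrete Fourier transform gives
$$\mathcal E(u,v)=\sum_{m=1}^N\overline{\chi_m}\langle\hat u_m,\hat v_m\rangle,\qquad\chi_m=(1-e^{-2\pi im/N})^{1/2}.$$
Since $\operatorname{Re}\chi_m^2\ge0$, we have $|\chi_m|\le\sqrt2\operatorname{Re}\chi_m$. The Cauchy–Schwarz inequality therefore yields
$$|\mathcal E(Rz,z)|\le\sqrt2\,\mathcal E(Rz,Rz)^{1/2}\mathcal E(z,z)^{1/2}\le\mathcal E(z,z).$$
Thus $\gamma\,\mathcal E(Gz,z)=\mathcal E(z,z)-\mathcal E(Rz,z)\ge0$. ◄

**Lemma 3.** *Let $G$ be as in Lemma 2, let $a<b$ and let $\eta>0$. There is no bounded family $\{z(c):c\in[a,b]\}$ such that*
$$\langle Gz(c),z(c')-z(c)\rangle\ge\eta\sqrt{c-c'}\quad\text{whenever }a\le c'<c\le b.$$

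*Proof.* Suppose there is one. Put $z_j=z(a+(b-a)j/N)$ for $1\le j\le N$ and extend periodically. In Lemma 2, use the hypothesis for $k<j$, and a bound $M$ on the inner products for $k\ge j$. This gives
$$\eta\sqrt{\frac{b-a}{N}}\sum_{j=1}^N\sum_{k<j}w_k\sqrt k\le M\sum_{j=1}^N\sum_{k\ge j}w_k.$$
The left side has order $\sqrt N\log N$ and the right side has order $\sqrt N$. This is impossible for large $N$. ◄

## 3. Main Results

**Assumption 1.** *Let $C\subset H_1$ be nonempty, closed and convex.*

*(C1) $f$ is Fréchet differentiable and quasiconvex on an open convex set $O\supset C$, and $A=\nabla f$ is $L_1$-Lipschitz continuous on $C$, with $L_1>0$.*

*(C2) $B:H_1\to H_2$ is bounded and linear, $S:H_2\to H_2$ is $\nu$-demimetric, and $I-S$ is demiclosed at zero.*

*(C3) $G:H_1\to H_1$ is $\beta$-strongly monotone and $L_2$-Lipschitz continuous.*

*(C4) The positive sequences $\{\alpha_n\},\{\lambda_n\},\{\mu_n\}$ satisfy*
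$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\mu_n=o(\alpha_n),\quad\alpha_n=o(\lambda_n),\quad\lambda_n^2=o(\alpha_n).$$

*(C5) Some minimizer $p_0$ of $f$ on $C$ belongs to $E:=\{x\in C:Bx\in F(S)\}$.*

Every positive, vanishing, nonsummable sequence $\{\alpha_n\}$ is allowed in (C4): take $\lambda_n=\alpha_n^{2/3}$ and $\mu_n=\alpha_n^2$. The norm of $B$ need not be known.

**Algorithm 1.**

**Initialization:** Choose $\tau\in(0,1/L_1)$ and $x_0,x_1\in C$. Set $n=1$.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\mu_n$.

**Step 2.** Compute
$$r_n=\theta_n(x_n-x_{n-1})-\lambda_nB^*(I-S)Bx_n-\alpha_nGx_n.$$

**Step 3.** Compute $x_{n+1}=P_C(x_n-\tau Ax_n+r_n)$. Increase $n$ by one and go to Step 1.

For $S=I$ and $\theta_n=0$ this is (3). In this section Assumption 1 is in force, $\{x_n\}$ is generated by Algorithm 1, and
$$s_n=\|(I-S)Bx_n\|,\qquad\Phi_n(p)=\|x_n-p\|^2+2\tau f(x_n),\qquad e_n=\frac{\|r_n\|^2}{1-\tau L_1}.$$

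**Lemma 4.** *For every $n\ge1$,*
$$\|x_{n+1}-x_n\|^2+2\tau f(x_{n+1})\le2\tau f(x_n)+e_n.\tag{5}$$
*If $p\in E$ and $f(p)\le f(x_n)$, then*
$$\begin{aligned}\Phi_{n+1}(p)\le{}&\Phi_n(p)-2\alpha_n\big(\beta\|x_n-p\|^2+\langle Gp,x_n-p\rangle\big)\\&-(1-\nu)\lambda_ns_n^2+2\mu_n\|x_n-p\|+e_n.\end{aligned}\tag{6}$$
*Moreover, $\{x_n\}$ is bounded and $e_n=O(\lambda_n^2)=o(\alpha_n)$.*

*Proof.* Put $\Delta=x_{n+1}-x_n$ and let $p\in C$. Lemma 1(i) gives $\langle\Delta+\tau Ax_n-r_n,x_{n+1}-p\rangle\le0$. We also have
$$\begin{aligned}2\langle\Delta,x_{n+1}-p\rangle&=\|x_{n+1}-p\|^2-\|x_n-p\|^2+\|\Delta\|^2,\\ \langle Ax_n,\Delta\rangle&\ge f(x_{n+1})-f(x_n)-\tfrac{L_1}2\|\Delta\|^2,\\ 2\langle r_n,\Delta\rangle&\le(1-\tau L_1)\|\Delta\|^2+e_n.\end{aligned}$$
Combining these relations, we obtain
$$\Phi_{n+1}(p)\le\Phi_n(p)-2\tau\langle Ax_n,x_n-p\rangle+2\langle r_n,x_n-p\rangle+e_n.\tag{7}$$
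The choice $p=x_n$ gives (5). Inequality (6) follows from (7), Lemma 1(v), (C2) and (C3).

Put $t_n=\|x_n-p_0\|$ and $\psi_n=\Phi_n(p_0)-2\tau f(p_0)$. By Lemma 1(iv), $t_n^2\le\psi_n\le M(1+t_n^2)$ for some $M$. By (C2), $s_n\le2\|B\|t_n/(1-\nu)$, so $e_n\lesssim\lambda_n^2(1+t_n^2)$. Hence (6) and (C4) give a constant $M'$ such that, for large $n$,
$$\psi_{n+1}\le\psi_n-\alpha_n(\beta t_n^2-M')\le(1-\beta\alpha_n/M)\psi_n+(\beta+M')\alpha_n.$$
By induction $\{\psi_n\}$ is bounded. The remaining assertions follow. ◄

Put $c_0=f(p_0)$ and define the nonempty closed convex sets
$$K_{c_0}=\{x\in E:f(x)=c_0\},\qquad K_c=\overline{\{x\in E:f(x)<c\}}\quad(c>c_0).$$
Let $z(c)$ be the unique point of $VI(K_c,G)$.

**Lemma 5.** *Let $c\ge c_0$, and let $I_k=\{m_k,\dots,n_k\}$ be intervals of integers such that*
$$m_k\to\infty,\qquad\sum_{n\in I_k}\alpha_n\to\infty,\qquad\max_{n\in I_k}|f(x_n)-c|\to0.$$
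*Suppose that either $f(x_n)<c$ on every $I_k$, or $K_c=\{x\in E:f(x)\le c\}$. Then $x_{n_k}\to z(c)$.*

*Proof.* Write $z=z(c)$ and
$$\omega_n=\langle Gz,x_n-z\rangle+\frac{(1-\nu)\lambda_n}{2\alpha_n}s_n^2.$$
We first show that $\liminf_k\min_{n\in I_k}\omega_n\ge0$. Otherwise, along a subsequence, there are $j_k\in I_k$ with $\omega_{j_k}\le-\eta<0$ and $x_{j_k}\rightharpoonup\bar x$. Since $\lambda_n/\alpha_n\to\infty$, we have $s_{j_k}\to0$, so $\bar x\in E$ by (C2). The sublevel sets of $f|_C$ are closed and convex, so $f(\bar x)\le c$.

Under the second alternative, this gives $\bar x\in K_c$. Under the first, $\bar x$ lies in the closure of the open convex set $\{x\in O:f(x)<c\}$, which contains $p_0$. The segment $(\bar x,p_0]$ lies in this set and in $E$, so again $\bar x\in K_c$. Therefore $\langle Gz,\bar x-z\rangle\ge0$, contradicting $\omega_{j_k}\le-\eta$.

Fix $\varepsilon\in(0,1)$. If $c>c_0$, choose $p\in E$ with $f(p)<c$ and $\|p-z\|\le\varepsilon$. If $c=c_0$, take $p=z$. For large $k$, (6) applies throughout $I_k$. There is $M$, independent of $\varepsilon$ and $n$, such that
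$$|\langle Gp,x_n-p\rangle-\langle Gz,x_n-z\rangle|\le M\varepsilon.$$
Put $\psi_n=\Phi_n(p)-2\tau c$. Uniformly for $n\in I_k$ as $k\to\infty$, we have $\psi_n=\|x_n-p\|^2+o(1)$, and so (6) gives
$$\psi_{n+1}\le(1-2\beta\alpha_n)\psi_n+\alpha_n\big(2M\varepsilon+o(1)\big).$$
Iterating from $m_k$ to $n_k-1$, we obtain $\limsup_k\|x_{n_k}-p\|^2\le M\varepsilon/\beta$. Letting $\varepsilon\to0$ proves the lemma. ◄

**Lemma 6.** *Suppose that $a:=\liminf f(x_n)<b:=\limsup f(x_n)$. Then the family $\{z(c):a<c<b\}$ is bounded, and*
$$f(z(c))=c,\qquad Az(c)=0\qquad(a<c<b).$$

*Proof.* Fix $c\in(a,b)$ and a large integer $k$ with $c-1/k>a$. By Lemma 4, all sufficiently large $j$ satisfy $\alpha_j\le1$ and $f(x_{j+1})-f(x_j)\le\alpha_j/k^2$. In this range choose $n\ge m\ge k$ such that
$$f(x_m)<c-\tfrac1k,\qquad f(x_{n+1})\ge c,\qquad c-\tfrac1k\le f(x_j)<c\quad(m<j\le n).$$
The total rise exceeds $1/k$, so $\sum_{j=m+1}^n\alpha_j>k-1$. Lemma 5, with $m_k=m+1$ and $n_k=n$, gives $x_{n_k}\to z:=z(c)$. Thus $\|z\|\le\sup_n\|x_n\|$ and $f(z)=c$.

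Since $f(x_{n_k+1})>f(x_{n_k})$, (5) gives $x_{n_k+1}-x_{n_k}\to0$. Passing to the limit in Step 3, we obtain $z=P_C(z-\tau Az)$, that is, $z\in VI(C,A)$. For small $t>0$ we have $p_0+tAz\in O$ and $f(p_0+tAz)<c$. Lemma 1(v) then gives
$$t\|Az\|^2\le\langle Az,z-p_0\rangle\le0.$$
Hence $Az=0$. ◄

**Theorem 1.** *Let Assumption 1 hold, together with at least one of the following conditions:*

*(i) $L_2\le\sqrt2\,\beta$;*

*(ii) $G$ is a gradient;*

*(iii) $\sum\lambda_n^2<\infty$.*

*Then $\{f(x_n)\}$ converges. If $f$ is moreover semistrictly quasiconvex, then $\{x_n\}$ converges strongly to a point $z\in\Gamma$ such that*
$$\langle Gz,p-z\rangle\ge0\quad\text{for all }p\in E\text{ with }f(p)\le f(z).\tag{8}$$

*Proof.* Under (iii), $\sum e_n<\infty$, so $\{f(x_n)\}$ converges by (5).

Assume (i) or (ii), and suppose that $\{f(x_n)\}$ diverges. With $a,b$ as in Lemma 6, choose $a<a_1<b_1<b_2<b$ and put $y=z(b_2)$. For $c\in[a_1,b_1]$, Lemmas 6 and 1(iv) give
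$$\|y-z(c)\|^2\ge2(b_2-c)/L_1.\tag{9}$$
Also $z(c)\in K_{b_2}$, so $\langle Gy,y-z(c)\rangle\le0$. By strong monotonicity,
$$\langle Gz(c),y-z(c)\rangle\le-\beta\|y-z(c)\|^2\le-m,\qquad m:=2\beta(b_2-b_1)/L_1.\tag{10}$$

Let $D=\sup_{a_1\le c\le b_1}\|y-z(c)\|$. For $a_1\le c'<c\le b_1$, put
$$t=D^{-1}\sqrt{(c-c')/L_1},\qquad p=(1-t)z(c')+ty.$$
By (9), $0<t<1$, so $p\in E$. Since $Az(c')=0$, Lemma 1(iv) gives $f(p)\le c'+L_1t^2D^2/2<c$. Thus $p\in K_c$, and (10) yields
$$0\le\langle Gz(c),p-z(c)\rangle\le(1-t)\langle Gz(c),z(c')-z(c)\rangle-tm.$$
Consequently,
$$\langle Gz(c),z(c')-z(c)\rangle\ge\frac{m}{D\sqrt{L_1}}\sqrt{c-c'},$$
which contradicts Lemma 3. Hence in all three cases $f(x_n)\to c$ for some $c\ge c_0$.

Now let $f$ be semistrictly quasiconvex. Joining points of $E$ to $p_0$ shows that $K_c=\{x\in E:f(x)\le c\}$. Apply Lemma 5 with $n_k=k$ and with $m_k\to\infty$ so slowly that $\sum_{n=m_k}^k\alpha_n\to\infty$. This gives $x_n\to z:=z(c)\in E$. Therefore $f(z)=c$, and (8) holds. Passing to the limit in Step 3 gives $z\in VI(C,A)$, so $z\in\Gamma$. ◄

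**Remark 1.** Condition (iii) is compatible with (C4): take $\alpha_n=n^{-a}$ and $\lambda_n=n^{-b}$ with $\frac12<b<a\le1$. Condition (i) was used only to make $I-\gamma G$ Lipschitz with constant $1/\sqrt2$ for some $\gamma>0$. Thus Theorem 1 also covers the viscosity choice $G=I-h$ for every contraction $h$ with constant at most $1/\sqrt2$.

**Remark 2.** The restriction $f(p)\le f(z)$ in (8) cannot be dropped, even for $p\in\Gamma$ when (2) is solvable. In example (4) with $Gx=x-2$, the solution of (2) is $1$. If $\tau<1$, $\alpha_n\le\tau/4$ and $x_1=0$, then (3) gives $x_{n+1}\le(1-\tau)x_n+2\alpha_n\le\frac12$ for all $n$. Hence $x_n\to0$.

## 4. A Divergent Example

This section shows that the constant in Theorem 1(i) is optimal.

**Theorem 2.** *For every $\kappa>\sqrt2$ there exist a finite-dimensional Hilbert space $H$, a closed ball $C\subset H$, a semistrictly quasiconvex function $f$ satisfying (C1), and a linear operator $G$ satisfying (C3) with $L_2/\beta=\kappa$, with the following property. For every sufficiently small $\tau>0$ there are $x_1\in C$ and positive weights with $\alpha_n\to0$ and $\sum\alpha_n=\infty$ such that the cluster set of the sequence (3) contains a nondegenerate arc and $\{f(x_n)\}$ diverges.*

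With $B=S=I$, $\theta_n=0$, $\lambda_n=\alpha_n^{2/3}$ and $\mu_n=\alpha_n^2$, this is a run of Algorithm 1 under Assumption 1.

Put $\vartheta=\arccos(1/\kappa)\in(\pi/4,\pi/2)$. Regard $H=\mathbb C^N\times\mathbb R\times\mathbb R$ as a real Hilbert space, with $N$ to be chosen, and define
$$G(y,t,\xi)=(e^{i\vartheta}y,t,\xi).$$
Then $G$ is an isometry with $L_2=1$ and $\beta=\cos\vartheta$. We write $\xi(x)$ for the last coordinate of $x$.

As in Whitney's example [17], the function will be nonconstant on an arc of stationary points. The arc is a lacunary series with cyclically reused coordinates, a device taken from Assouad's embedding theorem [5]. Its coordinate $t$ is an area correction, analogous to the vertical coordinate of a curve in the Heisenberg group (see [3]).

**Lemma 7.** *For a suitable $N$ there are $J=[-s_0,s_0]$, $\sigma\in(0,1)$ and a curve $z:J\to\{\xi=0\}$, with $\|z(0)\|=1$ and $\|z(s)\|\le2$, having the following property. Put*
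$$\ell_s(x)=\langle Gz(s),z(s)-x\rangle.$$
*If $c<s$ belong to $J$ and $d=\|z(s)-z(c)\|$, then*
$$\frac{d}{(s-c)^{1/4}},\quad\frac{-\ell_s(z(c))}{d^2},\quad\frac{\ell_c(z(s))}{d^2}\quad\text{all lie in }[\sigma,\sigma^{-1}].\tag{11}$$

*Proof.* Let $q>1$, let $\mathbf e_0,\dots,\mathbf e_{N-1}$ be the standard basis of $\mathbb C^N$, and put
$$y_j(s)=q^{-j/4}e^{-iq^js}\,\mathbf e_{j\bmod N},\qquad y=\sum_{j\ge0}y_j,\qquad P=\sum_{0\le j<k}\langle e^{i\vartheta}y_j,y_k\rangle.$$
Let $0<\delta=|s-c|\le1$, and let $K_q$ denote constants depending only on $q$. Splitting the sums where $q^j\delta=1$ gives
$$\sum_{j\ge0}\|y_j(s)-y_j(c)\|\le K_q\delta^{1/4},\qquad\sum_{j\ge0}q^{-j/4}\|y_j(s)-y_j(c)\|\le K_q\delta^{1/2}.$$
In particular, $|P|\le K_q$ and $|P(s)-P(c)|\le K_q\delta^{1/4}$. Expanding the inner product,
$$\langle e^{i\vartheta}y(s),y(s)-y(c)\rangle=D_1+D_2+P(s)-P(c),$$
where
$$\begin{aligned}D_1&=\operatorname{Re}\Big(e^{i\vartheta}\sum_{j\ge0}q^{-j/2}\big(1-e^{-iq^j(s-c)}\big)\Big),\\ D_2&=\sum_{j<k}\Big(\langle e^{i\vartheta}y_k(s),y_j(s)-y_j(c)\rangle-\langle e^{i\vartheta}(y_j(s)-y_j(c)),y_k(c)\rangle\Big).\end{aligned}$$
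Only pairs with $k\ge j+N$ contribute to $D_2$, so $|D_2|\le K_qq^{-N/4}\sqrt\delta$.

For large $T$ put $t(s)=(T-2P(s))^{1/2}$ and $z(s)=(y(s),t(s),0)$. Since
$$t(s)(t(s)-t(c))=P(c)-P(s)+\tfrac12(t(s)-t(c))^2,$$
we obtain
$$|\ell_s(z(c))-D_1|\le K_q(q^{-N/4}+T^{-1})\sqrt\delta.$$

Let $\pm$ be the sign of $s-c$, and put $\chi(u)=e^{-u/2}(1-\exp(\mp ie^u))$. Extending the sum in $D_1$ to all $j\in\mathbb Z$ changes it by at most $K_q\delta$ and turns it into $\sqrt\delta\sum_j\chi(j\log q+\log\delta)$. The function $\chi$ is continuous and $|\chi(u)|\le2e^{-|u|/2}$. Its Riemann sums with mesh $\log q$ therefore converge as $q\downarrow1$, uniformly in the shift, to
$$\int_0^\infty(1-e^{\mp i\omega})\,\omega^{-3/2}\,d\omega=2\sqrt\pi\,e^{\pm i\pi/4}.$$

Let $\eta=\frac14\min\{|\cos(\vartheta+\pi/4)|,\cos\vartheta\}$. Choose first $q$ close to $1$, then $N$ and $T$ large, and then $J$ short. For distinct $s,c\in J$ we get
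$$\Big|\frac{\log q}{2\sqrt{\pi\delta}}\,\ell_s(z(c))-\cos\Big(\vartheta\pm\frac\pi4\Big)\Big|\le\eta.$$
Here $\cos(\vartheta+\pi/4)<0<\cos(\vartheta-\pi/4)$. This is the only use of $\kappa>\sqrt2$. Thus, for $c<s$, both $-\ell_s(z(c))$ and $\ell_c(z(s))$ are comparable to $\sqrt\delta$.

The two cosines add up to $\sqrt2\cos\vartheta$, so
$$\ell_s(z(c))+\ell_c(z(s))=\langle G(z(s)-z(c)),z(s)-z(c)\rangle\asymp\sqrt\delta.$$
This quantity lies between $\beta d^2$ and $d^2$, which proves (11). Finally, divide the curve by $\|z(0)\|$, shorten $J$ and adjust $\sigma$. ◄

From now on, implied constants depend only on $\vartheta$ and on this curve. Since $G$ is an isometry, for all $s,c\in J$ and $x\in H$ we have
$$|\ell_s(x)-\ell_c(x)-\ell_s(z(c))|\le\|z(s)-z(c)\|\,\|x-z(c)\|.\tag{12}$$

**Lemma 8.** *There are an open ball $U$ with centre $z(0)$ and radius at most $1/10$, and a semistrictly quasiconvex function $\varphi:U\to J$ with Lipschitz gradient, such that the following hold for $x\in U$, where $\rho(x)=\|x-z(\varphi(x))\|$.*

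*(a) $|\varphi(x)-c|\lesssim\|x-z(c)\|^2$ and $\rho(x)^2\lesssim\|x-z(c)\|$ for all $c\in J$.*

*(b) $\ell_s(x)\le0$ for all $s\in J$ with $s\ge\varphi(x)$.*

*(c) $\nabla\varphi(x)=a(x)\big(-Gz(0)+v(x)\big)$, where $a(x)\asymp\rho(x)^2$, $\|v(x)\|\le1/10$ and $|\xi(v(x))|\lesssim|\xi(x)|$.*

*Proof.* **Step 1: an auxiliary function.** Let $\Lambda=1+1/\sigma$. For $r\in\{1,\frac12,\frac14,\dots\}$, $s\in J\cap r^4\mathbb Z$ and $c\in J$, put
$$h_{s,r}(x,c)=\frac{\ell_s(x)}{r^2}+\Lambda\Big(1+\frac{\|x-z(s)\|^2}{r^2}\Big)^{1/2}-M-(M+1)e^{(c-s)/r^4},$$
$$W(x,c)=\sum_{s,r}\max\{h_{s,r}(x,c),0\}^3\in[0,\infty].$$
The function $W$ is lower semicontinuous, convex in $x$ and nonincreasing in $c$.

To choose $M$, write $d=\|z(s)-z(c)\|$. If $s<c$, then $r^2e^{(c-s)/r^4}\ge\sqrt{c-s}\ge\sigma^2d^2$. Hence, by (11), for large $M$ and all $s,c,r$,
$$\ell_s(z(c))-Mr^2e^{(c-s)/r^4}\le-\sigma d^2,\qquad\Lambda r(r+d)-Mr^2\le\tfrac\sigma2(d^2-r^2).$$
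Fix such an $M$. Together with (12), these inequalities give, for $c\le c'$ in $J$,
$$r^2h_{s,r}(x,c')\le\ell_c(x)+(d+\Lambda r)\|x-z(c)\|-\tfrac\sigma2(d^2+r^2)-r^2e^{(c'-s)/r^4}.\tag{13}$$

There is also a constant $M_1\ge1$ such that $W(x,c)\le1$ implies
$$\ell_s(x)\le-r\|x-z(s)\|+M_1r^2\quad\text{for all dyadic }r\le1\text{ and all }s\in J,\ s\ge c-r^4.\tag{14}$$
Indeed, choose $s'\in J\cap r^4\mathbb Z$ with $|s'-s|\le r^4$. Then $(c-s')/r^4\le2$, and (11) and (12) give
$$\ell_{s'}(x)\ge\ell_s(x)-\sigma^{-3}r^2-\sigma^{-1}r\|x-z(s)\|,\qquad\|x-z(s')\|\ge\|x-z(s)\|-r/\sigma.$$
Inserting these bounds in $h_{s',r}(x,c)\le1$ proves (14).

**Step 2: definition of $\varphi$.** In (13), the first two terms on the right add up to at most $(6+\Lambda)\|x-z(c)\|$. On the other hand,
$$\tfrac\sigma2d^2+r^2e^{(c'-s)/r^4}\ge\tfrac{\sigma^3}2\Big(\sqrt{|s-c|}+\sqrt{\max\{c'-s,0\}}\Big)\ge\tfrac{\sigma^3}2\sqrt{c'-c}.$$
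So there is a constant $K$ such that $W(x,c')=0$ whenever $c'\ge c+K\|x-z(c)\|^2$. Taking $c=0$, we see that
$$\varphi(x):=\min\{c\in J:W(x,c)\le1\}$$
is defined on a small ball $U$ about $z(0)$. It is quasiconvex, and $\varphi(x)\le c+K\|x-z(c)\|^2$ for every $c\in J$.

Letting $r\to0$ in (14) gives (b). If $s=\varphi(x)<c$, then (b) and (11) give
$$0\ge\ell_s(x)\ge\sigma^3\sqrt{c-s}-2\|x-z(c)\|.$$
This proves the first estimate in (a). The second follows from
$$\rho(x)\le\|x-z(c)\|+\sigma^{-1}|\varphi(x)-c|^{1/4}.$$
In particular, $\rho(x)=0$ exactly when $x$ lies on the curve. Shrink $U$ so that $\rho\le1$ and $\varphi(U)$ lies in the interior of $J$.

**Step 3: the sum is locally finite off the curve.** Fix $x\in U$ with $\rho=\rho(x)>0$, and let $c=\varphi(x)$. We claim that, for a small constant $\varepsilon>0$ independent of $x$,
$$\ell_s(x)\le-\varepsilon\rho^2\quad\text{for all }s\in J\text{ with }s\ge c-\varepsilon\rho^4.\tag{15}$$
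If $\|x-z(s)\|\ge\sigma\rho/4$, apply (14) with the dyadic $r$ satisfying $\sigma\rho/(16M_1)<r\le\sigma\rho/(8M_1)$. This is allowed for small $\varepsilon$, and it gives $\ell_s(x)\le-r\sigma\rho/8$.

Otherwise $d=\|z(s)-z(c)\|\ge3\rho/4$. For small $\varepsilon$, (11) then gives $|s-c|>\varepsilon\rho^4$, so $s>c$. Using (b), (11), and (12) with $s$ and $c$ interchanged, we get
$$\ell_s(x)\le-\sigma d^2+d\sigma\rho/4\le-3\sigma\rho^2/8.$$
This proves (15).

Take $(x',c')$ so close to $(x,c)$ that $|c'-c|\le\varepsilon\rho^4/2$, $\|x'-z(c')\|\le2\rho$, and $\ell_s(x')\le-\varepsilon\rho^2/2$ for all $s$ in (15). Suppose that $h_{s,r}(x',c')>0$. Since $\ell_{c'}(x')\le0$, (13) with both levels equal to $c'$ gives $\|z(s)-z(c')\|+r\lesssim\rho$. By (11) and (12),
$$|s-c'|\lesssim\rho^4,\qquad\|x'-z(s)\|\lesssim\rho,\qquad\ell_s(x')\lesssim\rho^2.$$
The definition of $h_{s,r}$ now gives, for a constant $K'$,
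$$r^2e^{(c'-s)/r^4}\le\ell_s(x')+K'r\rho.$$
If $s\ge c-\varepsilon\rho^4$, the right side is at most $-\varepsilon\rho^2/2+K'r\rho$, so $r\gtrsim\rho$. If $s<c-\varepsilon\rho^4$, the left side is at least $\varepsilon\rho^4/(2r^2)$, so again $r\gtrsim\rho$.

Thus, near $(x,c)$, only terms with
$$r\asymp\rho,\qquad|s-c|\lesssim r^4\tag{16}$$
contribute to $W$. Their number is bounded independently of $x$.

**Step 4: derivatives.** By Step 3, $W$ is of class $C^2$ near $(x,c)$. The minimality of $c$ then gives $W(x,c)=1$. Hence all $h_{s,r}(x,c)$ are at most $1$, and the largest is bounded below by a positive constant. For the terms in (16),
$$\nabla_xh_{s,r}=r^{-2}\big(-Gz(s)+\Lambda_{s,r}(x-z(s))\big)\quad\text{with }0<\Lambda_{s,r}\le\Lambda,\tag{17}$$
and
$$\|\nabla_x^2h_{s,r}\|\lesssim\rho^{-2},\qquad-\partial_ch_{s,r}\asymp\rho^{-4},\qquad|\partial_c^2h_{s,r}|\lesssim\rho^{-8},\qquad\partial_c\nabla_xh_{s,r}=0.$$
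Therefore, at $(x,c)$,
$$-W_c\asymp\rho^{-4},\quad\|W_x\|\lesssim\rho^{-2},\quad\|W_{xx}\|\lesssim\rho^{-4},\quad\|W_{xc}\|\lesssim\rho^{-6},\quad|W_{cc}|\lesssim\rho^{-8}.$$

Since $W$ is monotone in $c$, the local implicit solution of $W=1$ coincides with $\varphi$. So $\varphi$ is $C^2$ near $x$, with $\nabla\varphi=-W_x/W_c$. By (17), this has the form in (c), where $a(x)\asymp\rho^2$ and $v(x)$ is a convex combination of the vectors
$$G(z(0)-z(s))+\Lambda_{s,r}(x-z(s)).$$
Thus $|\xi(v(x))|\le\Lambda|\xi(x)|$. By (a), $\|v(x)\|\lesssim\|x-z(0)\|^{1/2}$, which is at most $1/10$ after shrinking $U$. Differentiating once more gives
$$\|\nabla^2\varphi\|\le\frac{\|W_{xx}\|+2\|W_{xc}\|\|\nabla\varphi\|+|W_{cc}|\|\nabla\varphi\|^2}{|W_c|}\lesssim1.$$

At points of the curve, (a) shows that $\varphi$ is differentiable with zero gradient, so (c) holds with $a=0$ and $v=0$. If a segment $[x,x']\subset U$ misses the curve, the Hessian bound gives $\|\nabla\varphi(x)-\nabla\varphi(x')\|\lesssim\|x-x'\|$. If it contains a point $z(s)$, then (a) and (c) give
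$$\|\nabla\varphi(x)\|+\|\nabla\varphi(x')\|\lesssim\|x-z(s)\|+\|x'-z(s)\|=\|x-x'\|.$$
So $\nabla\varphi$ is Lipschitz continuous on $U$.

**Step 5: semistrict quasiconvexity.** Suppose that $\varphi(p)<\varphi(x)=\varphi(y)$ for some $y$ in the open segment $(p,x)$. Fix $w\in(y,x)$. Every $w'$ near $w$ lies between $x$ and a point near $p$, so $\varphi(w')\le\varphi(x)$. Also, $y$ lies between $w'$ and a point near $p$, so $\varphi(w')\ge\varphi(x)$. Thus $\varphi$ is constant near $w$. This is impossible, because $\nabla\varphi\ne0$ wherever $\xi\ne0$. ◄

*Proof of Theorem 2.* Let $2R$ be the radius of $U$, and let $C$ be the concentric closed ball of radius $R$. For a small $b>0$, define on $U$
$$f=\max\{\varphi+b,0\}^2.$$
This function is semistrictly quasiconvex, has a Lipschitz gradient, and is minimized at $z(-b)\in C$. Put
$$g(x)=\|\nabla f(x)\|,\qquad T_\alpha x=x-\tau\nabla f(x)-\alpha Gx.$$
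We have $\|Gx-Gz(0)\|\le1/10$ on $U$. Hence, when $\varphi(x)>-b$, Lemma 8(c) gives
$$g(x)\asymp(\varphi(x)+b)\rho(x)^2,\qquad\langle\nabla f(x),-Gx\rangle\ge\tfrac12g(x),\qquad\langle\nabla f(x),-Gz(0)\rangle\ge\tfrac12g(x),\tag{18}$$
and, for a constant $K$,
$$|\xi(T_\alpha x)|\ge\big(1-\alpha-K\tau g(x)\big)|\xi(x)|.\tag{19}$$

We use three kinds of moves. We shall check that they keep the iterates within $O(b^{1/4})$ of $z(0)$, and we fix $b$ so that this distance is less than $R/2$. We take $\tau$ and all weights so small that each step is shorter than $R/2$ and the factor in (19) is at least $1/2$. Then, by induction, the projection in (3) is inactive and $\xi\ne0$ is preserved. Below, $\varepsilon>0$ is sufficiently small in terms of $b$.

**Descent.** Start from a point with
$$\xi(x)\ne0,\qquad|\varphi(x)|\le b/2,\qquad\rho(x)\le b,\tag{20}$$
and iterate $T_0$. By (7) with $r_n=0$, the quantity $\|x_n-z(-b)\|^2+2\tau f(x_n)$ does not increase. It is initially $O(\sqrt b)$, so the iterates stay within $O(b^{1/4})$ of $z(0)$. Since
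$$|\varphi(T_0x)-\varphi(x)|\lesssim\tau(\varphi(x)+b),$$
they satisfy $\varphi>-b$ when $\tau$ is small.

By (18), each step increases $\langle x_n,Gz(0)\rangle$ by at least $\tau g(x_n)/2$. Hence $\sum g(x_n)<\infty$. By (19), $|\xi(x_n)|$ stays bounded away from zero, and so does $\rho(x_n)\ge|\xi(x_n)|$. The first relation in (18) now forces $\varphi(x_n)\to-b$.

After finitely many steps we therefore have $-b<\varphi<-b+\varepsilon$. By continuity, the same conclusions hold if these finitely many steps use a sufficiently small weight in $(0,\varepsilon)$ instead of $0$.

**Sliding.** Suppose that $\xi(x)\neq0$, $c=\varphi(x)\in(-b,b]$ and $\rho=\rho(x)=O(b^{1/4})$. Put $g=g(x)>0$. For $0\le\alpha\le4\tau g$ we have $\|T_\alpha x-x\|\le9\tau g$. For small $\tau$, Lemma 1(iv) gives
$$\big|f(T_\alpha x)-f(x)+\tau g^2-\alpha\langle\nabla f(x),-Gx\rangle\big|\le\tfrac14\tau g^2.$$
The inner product lies in $[g/2,2g]$. So $f(T_\alpha x)-f(x)$ is negative at $\alpha=\tau g/4$ and positive at $\alpha=4\tau g$. Choose $\alpha$ between these values with $f(T_\alpha x)=f(x)$. Then $\varphi(T_\alpha x)=c$.

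Lemma 1(v) gives $\langle\nabla f(x),x-z(c)\rangle\ge0$. Strong monotonicity and Lemma 8(b) give $\langle Gx,x-z(c)\rangle\ge\beta\rho^2$. Since $\tau^2g^2\le4\alpha\tau g\lesssim\alpha\tau\rho^2$, for small $\tau$ we obtain
$$\rho(T_\alpha x)^2\le\rho^2-2\alpha\beta\rho^2+81\tau^2g^2\le(1-\alpha\beta)\rho^2.$$
Moreover, $\alpha\asymp\tau(c+b)\rho^2$. Repeating this move therefore keeps the level $c$ fixed and makes $\rho$ decrease to zero. All the weights used are $O((c+b)\rho^2)$, where $\rho$ is the initial distance.

**Lifting.** Let $c\in(-b,0)$. We have $T_\varepsilon z(c)=z(c)-\varepsilon Gz(c)$ and $0.9\le\|Gz(c)\|\le1.1$. So, if $x$ is close enough to $z(c)$, the point $x'=T_\varepsilon x$ satisfies
$$\ell_c(x')\ge\varepsilon/2,\qquad\|x'-z(c)\|\le2\varepsilon.$$
Put $c'=\varphi(x')$ and $d=\|z(c')-z(c)\|$. Lemma 8(b) gives $c'>c$. Lemma 8(a) gives $c'-c\lesssim\varepsilon^2$ and $\rho(x')^2\lesssim\varepsilon$. By Lemma 8(b), (11) and (12),
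$$0\ge\ell_{c'}(x')\ge\varepsilon/2-d^2/\sigma-2\varepsilon d.$$
Since $d\lesssim\sqrt\varepsilon$, this forces $d^2\gtrsim\varepsilon$ for small $\varepsilon$. Hence $c'-c\asymp\varepsilon^2$.

**The divergent run.** Starting from a point satisfying (20), perform a descent and then a slide. Next alternate lifts and slides, and stop after the first slide at a level $\varphi\ge0$. Continue each slide until $\rho\le\varepsilon$ and, if a lift follows, until the point is close enough to the curve for that lift.

Each lift raises the level by an amount comparable to $\varepsilon^2$, so this cycle has finitely many steps. All its weights are positive and $O(\varepsilon)$: in the first slide $c+b<\varepsilon$, and in the later ones $\rho^2\lesssim\varepsilon$. At the end $0\le\varphi\lesssim\varepsilon^2$ and $\rho\le\varepsilon$, so (20) holds again. Every $c\in[-b,0]$ is within $O(\varepsilon)$ of the level of one of the slides.

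Take $x_1=z(0)+(0,0,\xi_1)$ with $\xi_1\ne0$ so small that (20) holds. Perform successive cycles with parameters $\varepsilon_k\to0$. Then $\alpha_n\to0$, and every $z(c)$ with $-b\le c\le0$ is a cluster point of $\{x_n\}$. Since $f(z(c))=(c+b)^2$, the sequence $\{f(x_n)\}$ diverges.

Finally, (5) holds with $r_n=-\alpha_nGx_n$, so $\sum\alpha_n^2<\infty$ would make $\{f(x_n)\}$ converge. Hence $\sum\alpha_n^2=\infty$, and therefore $\sum\alpha_n=\infty$. ◄

Theorems 1 and 2 together give the following answer to the Question.

**Corollary 1.** *Let $\kappa\ge1$. Algorithm 1 converges strongly for all data satisfying Assumption 1 with $f$ semistrictly quasiconvex and $L_2/\beta\le\kappa$ if and only if $\kappa\le\sqrt2$.*

**Remark 3.** In Theorem 2 the dimension depends on $\kappa$, and the weights are not required to be monotone. We do not determine the threshold in a fixed dimension or for decreasing weights. For quasiconvex $f$ that is not semistrictly quasiconvex, we prove convergence of the values only.
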